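# Echoes That Last: Forgetting Implies Echo States for Robust and for Generic State-Space Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo states, fading memory, steady states, state forgetting, and input forgetting are commonly treated as one property of a recurrent neural network, although they are known to be logically distinct. We prove that the distinction is unstable for every continuous state map on a compact subset of $\mathbb R^N$ with a compact input space. If some input has two different solutions, then arbitrarily small additive disturbances produce an input with two solutions that remain uniformly apart for all time. Hence all of these notions break down at the same disturbance level. They also coincide, without disturbances, for an open and dense set of continuous input encodings of any given reservoir, provided the input space has no isolated points. No smoothness, invertibility, or Lipschitz condition is needed, and the conclusion fails in infinite dimensions. For state maps that are smooth in the state, on a convex state space, we deduce that all the notions are generically equivalent to contractivity.

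## 1 Introduction

A recurrent neural network (RNN) is useful as a filter when its state is determined by the inputs it has received. This requirement is the echo state property [9]. It concerns infinite input histories, so one usually checks something else: the network is started from two states, both copies receive the same input, and the trajectories are seen to merge. Depending on the initial states allowed, this behavior is called state forgetting, input forgetting, or the unique steady-state property [6, 8, 9]. According to folklore, these notions and fading memory all express the same thing.

Ortega and Rossmannek [13] placed the notions in one hierarchy. For compact state and input spaces, they showed that the echo state property is equivalent to uniform forgetting. They also showed that it does not follow from pointwise forgetting: a circle homeomorphism with one fixed point forgets every initial state but has infinitely many solutions. So the folklore is false as stated. What remains to be decided is whether it fails on a substantial class of systems or only in degenerate cases.

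The available implications do not decide this, because their hypotheses already contain stability or uniformity in the state. Manjunath [10] obtains echo states from continuity of the set-valued solution map, provided one input has a unique solution; see also [14]. In continuous time, Álvarez-López, Ortega, and Rossmannek [1] characterize echo states of dissipative systems by pullback attraction of bounded sets. Bainier, Chaillet, Sepulchre, and Franci [4] derive fading memory from incremental input-to-state stability [2]. The difficulty with pointwise forgetting is that it allows tiny differences to grow to a fixed size before they disappear.

We show that, in finite dimensions, such transient growth can always be made permanent by an arbitrarily small disturbance. It follows that the whole hierarchy collapses for robust systems and for generic ones. The collapse includes a notion weaker than all those in [13], which asks only that two trajectories come arbitrarily close at some times.

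The proof has no derivative to work with. Instead, we attach to each small region of the state space a linear subspace along which the dynamics is equicontinuous. This uses a theorem of Banakh, Jabłońska, and Jabłoński on sums of continua [5]. We then show that a curve transverse to such a subspace can be cut down, displaced slightly, and regrown into another transverse curve in bounded time. Cutting and regrowing continua is an idea from Mañé's work on expansive homeomorphisms [11]. There, regrowth is supplied by expansivity. Here the maps may collapse open sets, and regrowth has to be derived from the forgetting hypothesis.

Section 2 contains the main result and its proof. Section 3 applies it to steady states, echo state networks, and contractivity.

## 2 Echoes that last

### 2.1 Mathematical framework

Let $\mathcal X\subseteq\mathbb R^N$ be compact and let $\mathcal U$ be a compact metric space, both non-empty. We write $B(x,\rho)$ for the closed Euclidean ball. A **state map** is a continuous map $f\colon\mathcal X\times\mathcal U\to\mathcal X$. All sequences with values in $\mathcal U$ are admitted as inputs, and sequence spaces carry the product topology.

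A **word** is a finite sequence $w=u_1\cdots u_n$ of letters from $\mathcal U$, and $|w|=n$ is its length. It acts on states by
$$\psi_w=f(\cdot,u_n)\circ\dots\circ f(\cdot,u_1).$$
The empty word acts as the identity. We will often use that, for each $L$, the maps $\psi_w$ with $|w|\le L$ are uniformly equicontinuous.

A **solution** for an input $(u_t)_{t\le0}$ is a sequence $(x_t)_{t\le 0}$ in $\mathcal X$ with $x_t=f(x_{t-1},u_t)$. An **entire solution** is defined in the same way with $t\in\mathbb Z$. A state is **reachable** if it is the value $x_0$ of some solution.

### 2.2 Echo states and forgetting

The state map has the **echo state property (ESP)** if each input has exactly one solution. If this solution also depends continuously on the input, it has the **fading memory property (FMP)**. Following [13], consider the conditions
$$|\psi_{u_1\cdots u_n}(x)-\psi_{u_1\cdots u_n}(y)|\to0
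\qquad\text{and}\qquad
|\psi_{u_{1-n}\cdots u_0}(x)-\psi_{u_{1-n}\cdots u_0}(y)|\to0$$
as $n\to\infty$, for all inputs. Required for all states $x,y$, they define the **state forgetting property (SFP)** and its **shifted** version **(s-SFP)**, respectively. Required for reachable states only, they define the **input forgetting property (IFP)** and the **s-IFP**. Each has a **state-uniform** variant, in which the convergence is uniform in $x,y$, and a **uniform** variant, in which it is uniform in the input as well.

Each of these twelve forgetting properties implies the IFP or the s-IFP. We use the following part of the main theorem of [13]: *in the present compact setting, the ESP is equivalent to the uniform SFP, and it implies the FMP and all twelve forgetting properties.*

We add one notion at the bottom of the hierarchy. It is a driven form of proximality [3].

**Definition 1.** A state map has the **weak forgetting property (WFP)** if
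$$\inf_{n\ge1}|\psi_{u_1\cdots u_n}(x)-\psi_{u_1\cdots u_n}(y)|=0$$
for all inputs and all $x,y\in\mathcal X$. A **separated pair** consists of two entire solutions for the same input with $\inf_{t\in\mathbb Z}|x_t-y_t|>0$.

**Lemma 2.** *The following are equivalent.*

1. *The WFP holds.*
2. *There is no separated pair.*
3. *For all $k\in\mathbb N$ and $\theta>0$ there is an $M(k,\theta)\in\mathbb N$ with the following property. For every $S\subseteq\mathcal X$ with at most $k$ points, every word of length $M(k,\theta)$ has a non-empty prefix $w$ with $\operatorname{diam}\psi_w(S)<\theta$.*

*Moreover, the IFP and the s-IFP each imply the WFP.*

*Proof.* The implications (3) ⇒ (1) ⇒ (2) are immediate.

Suppose (2) holds and (3) fails for some $k,\theta$. Center longer and longer offending words at time zero and pass to a limit. This gives $k$ entire solutions $x^1,\dots,x^k$ for one input with $\operatorname{diam}\{x^1_t,\dots,x^k_t\}\ge\theta$ for all $t$. Take such a family with $k$ minimal, so that $k\geq2$. Shifts and limits of such families have the same property. By (2), some limit of shifts satisfies $x^1_0=x^2_0$, and hence $x^1_t=x^2_t$ for $t\ge0$. A further limit of forward shifts satisfies $x^1=x^2$. Deleting $x^1$ contradicts minimality.

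States on entire solutions are reachable, so the IFP implies (2).

Finally, suppose there is a separated pair with separation at least $c>0$. The triples $(x,y,u)$ consisting of such a pair and its input form a compact shift-invariant set. Take a minimal subset $\Omega$ and fix $(x,y,u)\in\Omega$. Let $Z\subseteq\mathcal X^2$ be the compact set of time zero state pairs of elements of $\Omega$. The set
$$O_m=\{(p,q)\in Z:\ |\psi_{u_{1-n}\cdots u_0}(p)-\psi_{u_{1-n}\cdots u_0}(q)|>c/2\text{ for some }n\ge m\}$$
is open in $Z$. It contains $(x_{-n},y_{-n})$ for all $n\ge m$, so it is dense by minimality. By Baire's theorem, some pair lies in every $O_m$. This pair consists of reachable states and violates the s-IFP. ∎

We call the ESP, the FMP, the twelve forgetting properties, and the WFP the **memory properties**. Each of them is implied by the ESP and implies the WFP. A state map is **exceptional** if it has the WFP but not the ESP. A state map that is not exceptional therefore has either all the memory properties or none.

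### 2.3 Main result

A state map has **margin** $\delta$ if $f(\mathcal X\times\mathcal U)+B(0,\delta)\subseteq\mathcal X$. Every state map with values in the interior of $\mathcal X$ has a positive margin. Given a margin $\delta$, the **disturbed state map**
$$f^\delta(x,(u,e))=f(x,u)+e$$
has the input space $\mathcal U\times B(0,\delta)$. The disturbance is part of the input, so it is common to the trajectories being compared.

For $b\in C(\mathcal U,\mathbb R^N)$, write $(f+b)(x,u)=f(x,u)+b(u)$. A **model class** is a topological space $\mathcal F$ of state maps $\mathcal X\times\mathcal U\to\operatorname{int}\mathcal X$ with two properties:

- Its topology is at least as fine as that of uniform convergence.
- For each $f\in\mathcal F$, the map $f+b$ belongs to $\mathcal F$ when $\|b\|_\infty$ is small, and it tends to $f$ as $\|b\|_\infty\to0$.

**Theorem 3.**

*(i) Suppose $f$ has margin $\delta>0$. If $f^\delta$ has the WFP, then $f$ has all the memory properties. Equivalently, if $f$ lacks the ESP, then $f^\delta$ has a separated pair.*

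*(ii) Suppose $f$ has margin $\delta_0>0$. There is a $\delta_c\in[0,\delta_0]$ such that $f^\delta$ has all the memory properties for $0\le\delta<\delta_c$ and none of them for $\delta_c<\delta\le\delta_0$.*

*(iii) Suppose $\mathcal U$ has no isolated points. In any model class, every exceptional state map lies on the boundary of one open set, whose elements have none of the memory properties. In particular, all the memory properties are equivalent on an open and dense subset of the class.*

**Remark 4.** One model class consists of all maps $f_0+b$ with values in $\operatorname{int}\mathcal X$, for a single fixed $f_0$, with the uniform topology. Thus (iii) requires no genericity of the recurrent dynamics. It holds for every reservoir and an open dense set of its input encodings $b$, including for scalar inputs $\mathcal U=[0,1]$.

### 2.4 Technical details

Let $\mathcal V$ be another compact metric space. A state map $g\colon\mathcal X\times\mathcal V\to\mathcal X$ **$\beta$-imitates** $f^\delta$ if for every $(u,e)\in\mathcal U\times B(0,\delta)$ there is a letter $v\in\mathcal V$ with
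$$\sup_{x\in\mathcal X}|g(x,v)-f(x,u)-e|\le\beta .$$
All three parts of the theorem follow from one statement.

**Proposition 5.** *Let $f$ be exceptional with margin $\delta>0$. There is a $\beta>0$ such that no state map that $\beta$-imitates $f^\delta$ has the WFP.*

*Proof of Theorem 3.* (i) If $f^\delta$ has the WFP, then so does $f$. Proposition 5 with $g=f^\delta$ shows that $f$ is not exceptional.

(ii) Let $\delta_c$ be the supremum of the levels in $[0,\delta_0]$ at which the WFP holds, with $\sup\emptyset=0$. Above $\delta_c$, no memory property holds. Given $\delta<\delta_c$, choose $\delta'>\delta$ such that $f^{\delta'}$ has the WFP. The map $f^\delta$ has margin $\delta'-\delta$, and $(f^\delta)^{\delta'-\delta}$ consists of the same self-maps of $\mathcal X$ as $f^{\delta'}$. Now apply (i) to $f^\delta$.

(iii) Let $\mathcal N$ be the interior of the set of maps in $\mathcal F$ without the WFP, and let $f\in\mathcal F$ be exceptional. Fix a small margin $\delta>0$ and take $\beta$ from Proposition 5. The maps $f(\cdot,u)+e$ with $|e|\le\delta$ form a compact subset of $C(\mathcal X,\mathbb R^N)$. Choose a finite $\beta/4$-net $f(\cdot,u_i)+e_i$ in it. Since $\mathcal U$ has no isolated points, we can move the $u_i$ slightly to make them distinct and retain a $\beta/2$-net.

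Bump functions with disjoint supports give a continuous $b$ with $b(u_i)=e_i$ and $\|b\|_\infty\le\delta$. Every state map within uniform distance $\beta/2$ of $f+b$ then $\beta$-imitates $f^\delta$. Hence $f+b\in\mathcal N$. Letting $\delta\to0$ gives $f\in\overline{\mathcal N}\setminus\mathcal N$, and this set is closed and nowhere dense. ∎

We turn to Proposition 5. A continuum is a non-empty compact connected set. We need the following result [5, Theorem 4]: *if continua $C_1,\dots,C_k\subseteq\mathbb R^k$ contain the origin and contain linearly independent vectors $v_i\in C_i$, then $C_1+\dots+C_k$ has non-empty interior.*

**Lemma 6.** *Let $\omega\colon\mathbb R^N\to[0,\infty)$ be subadditive with $\omega(0)=0$. There are a linear subspace $E$ and a $\kappa>0$ such that*

*(a) $\omega(v)\to0$ as $v\to0$ within $E$;*

*(b) for every continuum $C$ with $C-C\not\subseteq E$, some $v\in C-C$ satisfies $\omega(v)>\kappa$.*

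*Proof.* For $c>0$, let $E_c$ be the linear span of all sets $C-C$, where $C$ ranges over the continua with $\omega\le c$ on $C-C$. These subspaces decrease as $c\downarrow0$. Since the dimension is finite, there is a $\kappa>0$ such that $E_c$ is the same subspace $E$ for all $c\le\kappa$. This gives (b).

For (a), assume $k=\dim E\ge1$ and fix $c\le\kappa$. There are continua $C_1,\dots,C_k$ with $\omega\le c$ on each $C_i-C_i$, and vectors $v_i\in C_i-C_i$ that form a basis of $E$. After translating, $0,v_i\in C_i\subseteq E$. By the cited result, $S=\sum_iC_i$ has interior in $E$. Thus $S-S=\sum_i(C_i-C_i)$ is a neighborhood of $0$ in $E$. On it, $\omega\le kc$ by subadditivity. As $c$ is arbitrary, (a) follows. ∎

**Directions of equicontinuity.** For the rest of this subsection, $f$ is exceptional with margin $\delta>0$. After rescaling, $\mathcal X\subseteq B(0,1)$, so $\delta\le1$. Put $K=f(\mathcal X\times\mathcal U)$ and $\rho=\delta/5$. Cover $K$ by finitely many balls $B(c_j,\rho)$ with $c_j\in K$. Then $B(c_j,5\rho)\subseteq\mathcal X$.

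Let $\chi_j(x)=\max\{0,3\rho-|x-c_j|\}$, and extend $h_{j,w}=\chi_j\psi_w$ by zero to all of $\mathbb R^N$. Define
$$\omega_{j,L}(v)=\sup_{|w|\le L}\ \sup_{x\in\mathbb R^N}|h_{j,w}(x+v)-h_{j,w}(x)|,
\qquad \omega_j=\sup_L\omega_{j,L}.$$
These functions are bounded and subadditive and vanish at $0$. Each $\omega_{j,L}$ is continuous. Since $\chi_j$ is 1-Lipschitz and $|\psi_w|\le1$, all $x,x+v\in\mathcal X$ satisfy
$$\Big|\,|h_{j,w}(x+v)-h_{j,w}(x)|-\chi_j(x)\,|\psi_w(x+v)-\psi_w(x)|\,\Big|\le|v|. \tag{1}$$

Lemma 6, applied to each $\omega_j$, gives subspaces $E_j$ and a constant $\kappa$ that we may take common to all $j$. Let $P_j$ be the orthogonal projection onto $E_j^\perp$. Fix $\varepsilon>0$ such that, for all $j$,
$$\varepsilon\le\min\{\rho,\kappa/5\},\qquad \omega_j\le\kappa/2\ \text{ on }E_j\cap B(0,\varepsilon). \tag{2}$$
Set $Y_j=\{\chi_j\ge\varepsilon\}$, so that $B(c_j,2\rho)\subseteq Y_j\subseteq\mathcal X$. By (1) and Lemma 6(a), for every $\alpha>0$ there is a $\theta(\alpha)\in(0,\varepsilon/4]$ such that, for all $j$ and all words $w$,
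$$x,y\in Y_j,\quad x-y\in E_j,\quad |x-y|\le\theta(\alpha)
\quad\Longrightarrow\quad|\psi_w(x)-\psi_w(y)|\le\alpha. \tag{3}$$

At least one $E_j$ is a proper subspace. Indeed, within $M(2,\theta(\alpha))$ steps any two trajectories lie in $K$ at distance less than $\theta(\alpha)$, and hence in a common $Y_j$. If all $E_j$ were equal to $\mathbb R^N$, then (3) would keep them $\alpha$-close from then on. This would give the uniform SFP, and thus the ESP.

The next lemma shows that a small set cannot become large without first acquiring width transverse to one of the subspaces.

**Lemma 7.** *There is an $\eta\in(0,\varepsilon/8]$ with the following property. Let $S\subseteq K$ have diameter at most $2\eta$, and let $\operatorname{diam}\psi_w(S)>\varepsilon/2$. Then, for some prefix $w'$ of $w$ and some $j$, the set $\Gamma=\psi_{w'}(S)$ satisfies*
$$\Gamma\cap B(c_j,\rho)\ne\emptyset,\qquad\operatorname{diam}\Gamma\le\varepsilon/2,\qquad\operatorname{diam}P_j\Gamma\ge2\eta. \tag{4}$$

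*Proof.* Put $\theta=\theta(\varepsilon/4)$ and $M=M(2,\theta)$. Choose $\eta\le\varepsilon/8$ so that states at distance at most $2\eta$ stay $\varepsilon/4$-close under words of length at most $M$.

Let $S_t$ be the image of $S$ under the first $t$ letters of $w$. Let $n$ be the first time with $\operatorname{diam}S_n>\varepsilon/2$. Then $n>M$. Take trajectories $x_t,y_t\in S_t$ with $|x_n-y_n|>\varepsilon/2$. By Lemma 2, $|x_t-y_t|<\theta$ at some time $t\in(n-M,n]$, and necessarily $t<n$.

Choose $j$ with $x_t\in B(c_j,\rho)$ and put $y'=y_t-P_j(y_t-x_t)$. Then $y'-x_t\in E_j$ and $|y'-x_t|<\theta$, so both points lie in $Y_j$. By (3), the trajectory started from $y'$ at time $t$ is $\varepsilon/4$-close to $x_n$ at time $n$. If $|y'-y_t|\le2\eta$, it would also be $\varepsilon/4$-close to $y_n$, which is impossible. Hence $|P_j(y_t-x_t)|>2\eta$, and $\Gamma=S_t$ satisfies (4). ∎

Sets of very small transverse width, on the other hand, must become small.

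**Lemma 8.** *There are $M'\in\mathbb N$ and $\lambda\in(0,\eta/4]$ such that the following hold for every $j$.*

*(a) If $|v|\le\varepsilon$ and $|P_jv|\le2\lambda$, then $\omega_{j,M'}(v)\le\kappa$.*

*(b) Let $x\in S\subseteq B(x,\varepsilon)\subseteq Y_j$ and $\operatorname{diam}P_jS\le2\lambda$. Then every word of length $M'$ has a non-empty prefix $w$ with $\operatorname{diam}\psi_w(S)\le\eta$.*

*Proof.* The disc $\Pi=B(x,\varepsilon)\cap(x+E_j)$ contains a $\theta(\eta/5)$-net with at most $k$ points, where $k$ does not depend on $x$ or $j$. Let $M'=M(k,\eta/5)$. Choose $\lambda\le\eta/4$ so that $\omega_{j,M'}\le\kappa/2$ on $B(0,2\lambda)$ for all $j$, and so that states at distance at most $2\lambda$ stay $\eta/5$-close under words of length at most $M'$.

Part (a) follows from (2) and the inequality $\omega_{j,M'}(v)\le\omega_j(v-P_jv)+\omega_{j,M'}(P_jv)$.

For (b), Lemma 2 gives a non-empty prefix $w$ that maps the net to a set of diameter less than $\eta/5$. By (3), $\operatorname{diam}\psi_w(\Pi)\le3\eta/5$. Each $y\in S$ is within $2\lambda$ of the point $y-P_j(y-x)\in\Pi$. Therefore $\operatorname{diam}\psi_w(S)\le\eta$. ∎

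A path is a continuous map from a compact interval to $\mathbb R^N$. We call it **transverse** if, for some $j$, its image $\Gamma$ satisfies
$$\Gamma\subseteq B(c_j,2\rho),\qquad\operatorname{diam}\Gamma\le\varepsilon,\qquad\operatorname{diam}P_j\Gamma\ge\eta. \tag{5}$$
We call it **strictly transverse** if its image satisfies (4) for some $j$. Every path within uniform distance $\eta/2$ of a strictly transverse path is transverse.

**Lemma 9.** *There is an $L\in\mathbb N$ with the following property. For every transverse path $\gamma\colon I\to\mathcal X$ and every $z\in\mathbb R^N$, there are a compact interval $I'\subseteq I$, a vector $e\in B(0,\delta)$, and a word $w$ with $1\le|w|\le L$ such that*

- *$|\gamma(s)-z|\ge\eta/4$ and $\gamma(s)+e\in\mathcal X$ for all $s\in I'$;*
- *the path $s\mapsto\psi_w(\gamma(s)+e)$, $s\in I'$, is strictly transverse.*

*Proof.* *Choice of $L$.* We claim that there is an $L$ such that, for all $j$ and all continua $C$,
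$$\operatorname{diam}C\le\varepsilon,\quad\operatorname{diam}P_jC\ge\lambda
\quad\Longrightarrow\quad\max_{C-C}\omega_{j,L}>\kappa. \tag{6}$$
Otherwise, for a fixed $j$, there are counterexamples $C_L$ for arbitrarily large $L$. Translate them to contain $0$, and pass to a subsequential limit $C$ in the Hausdorff metric. This limit is a continuum with $\operatorname{diam}P_jC\ge\lambda$. The functions $\omega_{j,L}$ are continuous and increase with $L$, so each of them is at most $\kappa$ on $C-C$. Hence so is $\omega_j$, which contradicts Lemma 6(b).

*Cutting.* Let $\gamma$ satisfy (5) with index $j$. Some $s_0\in I$ has $|P_j(\gamma(s_0)-z)|\ge\eta/2$, and some $s_1\in I$ has $|P_j(\gamma(s_1)-\gamma(s_0))|\ge\eta/2$. Move from $s_0$ towards $s_1$ until $|P_j(\gamma(s)-\gamma(s_0))|$ first equals $\lambda$, and let $I'$ be the interval traversed. The continuum $C=\gamma(I')$ satisfies
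$$\lambda\le\operatorname{diam}P_jC\le2\lambda,\qquad\operatorname{dist}(z,C)\ge\eta/2-\lambda\ge\eta/4 .$$

*Displacing.* By (6), there are points $a,a+v\in C$, a word $w_0$ with $|w_0|\le L$, and an $x\in\mathbb R^N$ such that
$$|h_{j,w_0}(x+v)-h_{j,w_0}(x)|>\kappa .$$
Lemma 8(a) forces $|w_0|>M'$. One of $x,x+v$ lies in $B(c_j,3\rho)$ and $|v|\le\varepsilon$, so both lie in $\mathcal X$. By (1) and (2),
$$\chi_j(x)\,|\psi_{w_0}(x+v)-\psi_{w_0}(x)|>\kappa-\varepsilon\ge4\varepsilon .$$
The first factor is at most $1$ and the second is at most $2$. Hence the second factor exceeds $4\varepsilon$, and $\chi_j(x)>2\varepsilon$. In particular, $B(x,\varepsilon)\subseteq Y_j$.

Put $e=x-a$ and $S=C+e$. Then $|e|\le3\rho+2\rho=\delta$ and $x,x+v\in S\subseteq B(x,\varepsilon)$. Moreover, $\operatorname{diam}\psi_{w_0}(S)>4\varepsilon$.

*Regrowing.* By Lemma 8(b), we can split $w_0=w_1w_2$ with $w_1$ non-empty and $\operatorname{diam}\psi_{w_1}(S)\le\eta$. Lemma 7 applies to the set $\psi_{w_1}(S)\subseteq K$ and the word $w_2$. It gives a prefix $w'$ of $w_2$ such that $\psi_{w_1w'}(S)$ satisfies (4) for some index. Take $w=w_1w'$. ∎

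It remains to iterate Lemma 9. The displacement $e$ of each round is absorbed into the last letter of the preceding round.

*Proof of Proposition 5.* Let $g$ $\beta$-imitate $f^\delta$. Given $u\in\mathcal U$, $e\in B(0,\delta)$, and a word $w=a_1\cdots a_n$ with $1\le n\le L$, choose letters of $g$ that imitate
$$(u,e),\ (a_1,0),\ \dots,\ (a_{n-1},0).$$
Let $G_{u,e,w}$ be the composition of the corresponding $n$ steps of $g$. By uniform continuity of $f$, we can fix $\beta>0$, independently of $g,u,e,w$, such that
$$\big|f(G_{u,e,w}(x),a_n)-\psi_w(f(x,u)+e)\big|\le\eta/2\qquad\text{for all }x\in\mathcal X. \tag{7}$$

We construct nested compact intervals $I_k$, paths $p_k\colon I_k\to\mathcal X$, states $z_k$, and letters $u_k\in\mathcal U$ such that $f(p_k(\cdot),u_k)$ is transverse.

Some $E_j$ is proper, so a segment of length $\eta$ that starts at $c_j$ and is orthogonal to $E_j$ is a transverse path. Lemma 9 turns it into a strictly transverse path by means of a non-empty word. Splitting off the last letter writes this path as $f(p_0(\cdot),u_0)$. Choose $z_0\in\mathcal X$ arbitrarily.

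Given the data at stage $k$, apply Lemma 9 to $\gamma=f(p_k(\cdot),u_k)$ and $z=f(z_k,u_k)$. With the resulting $I',e,w$, put
$$I_{k+1}=I',\qquad p_{k+1}=G_{u_k,e,w}\circ p_k|_{I'},\qquad z_{k+1}=G_{u_k,e,w}(z_k),$$
and let $u_{k+1}$ be the last letter of $w$. By (7), the path $f(p_{k+1}(\cdot),u_{k+1})$ is within $\eta/2$ of a strictly transverse path. It is therefore transverse.

Take $s\in\bigcap_kI_k$. The sequences $p_k(s)$ and $z_k$ lie on two trajectories of $g$ for one common input, sampled at times whose gaps lie between $1$ and $L$. Since $s\in I_{k+1}$, we have
$$|f(p_k(s),u_k)-f(z_k,u_k)|\ge\eta/4\qquad\text{for all }k.$$
Uniform continuity of $f$ gives $\inf_k|p_k(s)-z_k|>0$. Compositions of at most $L$ steps of $g$ are uniformly equicontinuous, so the distance is also bounded away from zero at the intermediate times. Thus $g$ lacks the WFP. ∎

### 2.5 The significance of the hypotheses

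**Example 10.** The critical level in Theorem 3(ii) can be exceptional. Let $h$ be the homeomorphism of the circle induced by $s\mapsto s^2$ on $[0,1]$, as in [13]. On the annulus $\mathcal X=\{1/2\le|x|\le3/2\}\subseteq\mathbb R^2$, put $f(x,u)=h(x/|x|)$. All trajectories converge to the fixed point of $h$, and every point of the circle is the endpoint of a solution. Hence $f=f^0$ is exceptional, and $\delta_c=0$.

The disturbances cannot in general be confined to a subspace. The map $((x,y),u)\mapsto(f(x,u),0)$ on $\mathcal X\times[-1,1]^k$ keeps the SFP under disturbances of $y$ and lacks the ESP.

**Example 11.** Finite dimension is essential. Let $\mathcal X$ be the closed unit ball of $\ell^2$, with standard basis $(\mathbf e_k)_{k\ge1}$. Let $\mathcal U=\mathbb N\cup\{\infty\}$ be the one-point compactification. Define
$$f(x,k)=q_k\big(2\langle x,\mathbf e_{k+1}\rangle\big)\,\mathbf e_k,\qquad f(x,\infty)=0,$$
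where $q_k$ truncates to $[-2^{-k},2^{-k}]$. This map is continuous and has margin $1/2$.

After a letter $k$, the difference of two trajectories is a multiple of $\mathbf e_k$. Whatever the disturbance, it survives the next step only if the next letter is $k-1$. All trajectories for a given input therefore coincide after finitely many steps, so $f^{1/2}$ has the state-uniform SFP. Yet $f$ has the two solutions $0$ and $x_t=2^{t-1}\mathbf e_{1-t}$ for the input $u_t=1-t$, $t\le0$.

The same example works on the compact cube $\mathcal X=\{x:|\langle x,\mathbf e_k\rangle|\le2^{1-k}\text{ for all }k\}$ with disturbances in $\frac12\mathcal X$.

## 3 Revisiting classical notions

### 3.1 Steady states à la Boyd and Chua

Boyd and Chua [6] derived unique steady states from fading memory. In discrete time, their unique steady-state property is the IFP [13]. Theorem 3(i) supplies a converse: if steady states remain unique under additive disturbances of some positive size, then the system has echo states and fading memory.

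Stationary inputs, whose solutions are studied in [14], suffice for this conclusion. Suppose that, for every stationary input process of $f^\delta$, any two solution processes that are jointly stationary with it agree almost surely. Then $f^\delta$ has no separated pair. Indeed, by the Krylov–Bogolyubov theorem, the closure of the shift orbit of such a pair and its input would carry an invariant probability measure. Hence $f$ has the ESP for all inputs, stationary or not.

### 3.2 Input scaling à la Jaeger

When the input weights of an echo state network [9] have full row rank, a slightly larger input range can play the role of the disturbance. Let $\sigma\colon\mathbb R\to[-1,1]$ be any continuous activation, applied componentwise. Fix a leak rate $\ell\in(0,1]$, weights $W\in\mathbb R^{N\times N}$ and $V\in\mathbb R^{N\times d}$, and a bias $c\in\mathbb R^N$. Let $\mathcal U\subseteq\mathbb R^d$ be compact and convex with $0$ in its interior. For an input scaling $s>0$, consider
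$$F_s(x,u)=(1-\ell)x+\ell\,\sigma(Wx+sVu+c),\qquad x\in[-1,1]^N .$$

**Corollary 12.** *If $V$ has rank $N$, there is an $s_c\in[0,\infty]$ such that $F_s$ has all the memory properties for $s<s_c$ and none for $s>s_c$. If $d\ge N$, then for every $\sigma,\ell,W,c$ and Lebesgue almost every $V$, the memory properties of $F_1$ are all equivalent.*

*Proof.* For the first claim, it suffices to show that $F_s$ has the ESP whenever $F_{s'}$ has the WFP for some $s'>s$. By convexity and the rank condition, $sV\mathcal U+B(0,\delta/\ell)\subseteq s'V\mathcal U$ for some $\delta>0$. The state map
$$f(y,u)=(1-\ell)y+\ell\,W\sigma(y+sVu+c)$$
has margin $\delta$ on the ball of radius $\|W\|\sqrt N+\delta/\ell$ about the origin. Given an entire solution $y$ of $f^\delta$ for the input $(u_t,e_t)_t$, put
$$\xi_t=\sum_{k\ge0}(1-\ell)^ke_{t-k},\qquad
x_t=\ell\sum_{k\ge0}(1-\ell)^k\sigma(y_{t-k-1}+sVu_{t-k}+c). \tag{8}$$
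Unrolling the recursion gives $y_t=Wx_t+\xi_t$, and $|\xi_t|\le\delta/\ell$. Choose $u'_t\in\mathcal U$ with $s'Vu'_t=sVu_t+\xi_{t-1}$. Then $x$ is an entire solution of $F_{s'}$ for the input $u'$, which does not depend on $y$.

A separated pair for $f^\delta$ would therefore give one for $F_{s'}$. So $f^\delta$ has the WFP, and $f$ has the ESP by Theorem 3(i). A solution $x$ of $F_s$ gives the solution $y=Wx$ of $f$ and is recovered from it by (8). Solutions of $F_s$ are thus unique, and they exist by compactness.

For the second claim, Lemma 2(3) expresses the WFP as countably many open conditions on $V$. The same is true of the ESP, which says that for each $\alpha>0$ some $n$ satisfies $\max_{|w|=n}\operatorname{diam}\psi_w(\mathcal X)<\alpha$. The exceptional matrices therefore form a Borel set. It meets each ray through a matrix of rank $N$ in at most one point, so it has measure zero. ∎

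### 3.3 Contractivity à la Demidovich

The standard sufficient criteria for the memory properties are forms of contractivity, in the tradition of Demidovich [15]. Call $f$ **contracting** if there are $C>0$ and $q\in(0,1)$ with
$$|\psi_w(x)-\psi_w(y)|\le Cq^{|w|}|x-y|$$
for all $w,x,y$. We now show that this criterion is generically necessary, even for the WFP.

Let $\mathcal X$ be convex with non-empty interior, and let $r\ge1$ be an integer. Let $\mathcal F^r$ consist of the state maps into $\operatorname{int}\mathcal X$ whose derivatives in $x$ up to order $r$ are continuous on $\mathcal X\times\mathcal U$. With the topology of uniform convergence of the maps and these derivatives, $\mathcal F^r$ is a model class. A fixed point is **non-degenerate** if $1$ is not an eigenvalue of the derivative there.

**Theorem 13.** *Suppose $\mathcal U$ has no isolated points. Let $\mathcal C\subseteq\mathcal F^r$ be the set of contracting maps. Let $\mathcal P\subseteq\mathcal F^r$ be the set of maps for which some $\psi_w$ has two distinct non-degenerate fixed points. Both sets are open, and their union is dense.*

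*Thus, on an open dense set, either the system is contracting and has all the memory properties, or some periodic input has two distinct periodic solutions and the system has none of them.*

The proof combines Theorem 3 with a perturbation of derivatives along periodic orbits, in the manner of Franks [7] and Mañé [12].

*Proof.* By convexity, $f$ is contracting if and only if $\max_{|w|=m}\max_x\|D\psi_w(x)\|<1$ for some $m$. Hence $\mathcal C$ is open. The set $\mathcal P$ is open by the implicit function theorem. Two distinct fixed points of $\psi_w$ give a separated pair.

We use the following perturbation. Given distinct letters $v_i$ and finitely many small $C^r$ maps $h_i$, we can add $h_i$ to $f(\cdot,v_i)$ by means of bump functions in $u$ with disjoint supports. The size of this perturbation is at most $\max_i\|h_i\|_{C^r}$.

*Step 1: maps without the ESP lie in $\overline{\mathcal P}$.* By Theorem 3(iii), it suffices to treat a map $f$ with a separated pair $(x,y)$, say for the input $u$. Given $\beta>0$, compactness gives $s<t$ with $|x_s-x_t|<\beta$ and $|y_s-y_t|<\beta$. Choose a letter $v\notin\{u_{s+1},\dots,u_{t-1}\}$ with $\|f(\cdot,v)-f(\cdot,u_t)\|_\infty<\beta$.

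The points $x_{t-1}$ and $y_{t-1}$ are separated independently of $\beta$. For any $\tau\in[0,\beta]$, we can therefore change $f(\cdot,v)$ by $O(\beta)$ in $C^r$ so that it sends these points to $x_s$ and $y_s$, and so that its derivatives there are multiplied by $1+\tau$. Leave the letters $u_{s+1},\dots,u_{t-1}$ unchanged. The word $u_{s+1}\cdots u_{t-1}v$ now fixes $x_s$ and $y_s$. Both fixed points are non-degenerate for all but finitely many $\tau$.

*Step 2: a map $f\notin\mathcal C$ with the ESP is a limit of maps without the ESP.* Fix $\beta>0$. By the uniform SFP, there is an $M$ with $\operatorname{diam}\psi_w(\mathcal X)\le\beta$ whenever $|w|=M$. Let $\Lambda\ge1$ bound $\|D_xf\|$. For any $m>M$ there are a state $x$ and a word $u_1\cdots u_m$ with $\|D\psi_{u_1\cdots u_m}(x)\|>1/2$. After a small change, its letters are distinct.

Put $p_0=\psi_{u_1\cdots u_M}(x)$, and let $p_0,\dots,p_m$ be its trajectory under the rotated word
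$$v_1\cdots v_m=u_{M+1}\cdots u_m\,u_1\cdots u_M .$$
Then $|p_m-p_0|\le\beta$. Write $A_t=D_xf(p_{t-1},v_t)$ and $J=A_{m-M}\cdots A_1$, so that $\|J\|\ge\Lambda^{-M}/2$. Choose a rank-one matrix $Q_1$ of norm one with $\operatorname{tr}(Q_1J)=\|J\|$, and let $Q_2=\dots=Q_M=I$. For signs $s_1,\dots,s_M\in\{\pm1\}$, set
$$B_t=(1+\beta)A_t\quad(t\le m-M),\qquad B_{m-M+i}=A_{m-M+i}+s_i\beta Q_i\quad(1\le i\le M).$$
The average of $s_1\cdots s_M\operatorname{tr}(B_m\cdots B_1)$ over all signs equals $\beta^M(1+\beta)^{m-M}\|J\|$. This exceeds $N$ when $m$ is large. For such an $m$ and suitable signs, $B_m\cdots B_1$ has an eigenvalue of modulus greater than one.

Add the affine map $y\mapsto(B_t-A_t)(y-p_{t-1})$ to $f(\cdot,v_t)$, and for $t=m$ add the constant $p_0-p_m$ as well. This perturbation has size $O(\beta)$, independently of $m$. The word $v_1\cdots v_m$ now fixes the interior point $p_0$ with derivative $B_m\cdots B_1$, so $p_0$ is Lyapunov unstable. Under the uniform SFP, the iterates of this word would converge to $p_0$ uniformly on $\mathcal X$, which would make $p_0$ stable. Hence the perturbed map lacks the ESP.

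The two steps give $\mathcal F^r\setminus\mathcal C\subseteq\overline{\mathcal P}$. ∎

## 4 Conclusion

For continuous state maps on compact subsets of $\mathbb R^N$, the notions of memory studied here can disagree at no more than one disturbance level. When the input space has no isolated points, they can disagree only on a nowhere dense subset of any model class. In this sense the folklore is correct, and Example 11 shows that it owes its validity to finite dimension.

Two limitations should be kept in mind. The forgetting hypotheses concern all disturbance sequences, and we make no claim about almost sure forgetting under one fixed noise law. Also, genericity in Theorems 3(iii) and 13 refers to perturbations that are uniformly small, with no control on derivatives in the input variable. For linear input weights and no disturbances, Corollary 12 gives the equivalence for almost every network when $d\ge N$. We leave the case $d<N$ open.

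## References

[1] Álvarez-López, A., Ortega, J.-P., and Rossmannek, F. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242 (2026).

[2] Angeli, D. A Lyapunov approach to incremental stability properties. *IEEE Transactions on Automatic Control 47*, 3 (2002), 410–421.

[3] Auslander, J. *Minimal Flows and Their Extensions.* North-Holland, 1988.

[4] Bainier, G., Chaillet, A., Sepulchre, R., and Franci, A. State-space fading memory. arXiv:2603.23814 (2026).

[5] Banakh, T., Jabłońska, E., and Jabłoński, W. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topological Methods in Nonlinear Analysis 54* (2019). Theorem numbering as in arXiv:1805.01997.

[6] Boyd, S., and Chua, L. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems 32*, 11 (1985), 1150–1161.

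[7] Franks, J. Necessary conditions for stability of diffeomorphisms. *Transactions of the American Mathematical Society 158* (1971), 301–308.

[8] Grigoryeva, L., and Ortega, J.-P. Differentiable reservoir computing. *Journal of Machine Learning Research 20*, 179 (2019), 1–62.

[9] Jaeger, H. The "echo state" approach to analysing and training recurrent neural networks – with an Erratum note. GMD Report 148, German National Research Center for Information Technology, 2010.

[10] Manjunath, G. Stability and memory-loss go hand-in-hand: three results in dynamics and computation. *Proceedings of the Royal Society A 476* (2020), 20200563.

[11] Mañé, R. Expansive homeomorphisms and topological dimension. *Transactions of the American Mathematical Society 252* (1979), 313–319.

[12] Mañé, R. An ergodic closing lemma. *Annals of Mathematics 116* (1982), 503–540.

[13] Ortega, J.-P., and Rossmannek, F. Echoes of the past: A unified perspective on fading memory and echo states. *Neural Computation 38*, 5 (2026), 765–782.

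[14] Ortega, J.-P., and Rossmannek, F. Stochastic dynamics learning with state-space systems. arXiv:2508.07876 (2025).

[15] Pavlov, A., Pogromsky, A., van de Wouw, N., and Nijmeijer, H. Convergent dynamics, a tribute to Boris Pavlovich Demidovich. *Systems & Control Letters 52*, 3 (2004), 257–261.
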